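# Underdetermined Joint Independent Subspace Analysis: The Number of Sensors Needed for Generic Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint independent subspace analysis (JISA) separates multidimensional sources by exploiting correlations among $K$ datasets. For Gaussian sources with independent and identically distributed samples, its identifiability theory assumes mixing matrices of full column rank. We remove this assumption for generic parameters. Let the sources have known dimensions $m_i\le m$, common to all datasets, and put $M=\sum m_i$ and $Q=\sum m_i^2$. Let $\kappa=K$ without noise, and $\kappa=K-1$ when each dataset has independent noise of unknown covariance. For every $\kappa\ge3$, we prove that the number of sensors per dataset needed to identify the source subspaces and cross-dataset covariances is $M/\kappa+\sqrt{M^2/\kappa^2+Q}$, up to an additive term between $-2m$ and $19m$ and rounding. The uniqueness is global. In particular, with $I$ sensors per dataset, Gaussian independent vector analysis generically identifies up to $(1+O(1/I))\,\kappa I^2/(\kappa+2I)$ sources, uniformly in $K$. For scalar sources in noise, with $K\ge7$ odd and $K-1$ dividing the number of sources, we find the exact threshold for finitely many solutions, and show that one more sensor gives uniqueness.**

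***Index Terms*—Blind identification, independent vector analysis, underdetermined mixtures, coupled block decompositions, generic uniqueness, data fusion.**

## I. Introduction

This paper asks how many Gaussian sources can be identified by linking datasets. Our setting is joint independent subspace analysis (JISA) [1], [2], which extends independent vector analysis (IVA) [3] from scalar to multidimensional sources. When the sources are Gaussian with independent and identically distributed (i.i.d.) samples, no single dataset determines its mixing matrix. Whatever can be identified is then owed to the links among datasets.

Lahat and Jutten [1] characterized the identifiability of this model for invertible mixing matrices. They remarked that some underdetermined mixtures may be identifiable too, and they left open whether noise creates new non-identifiable cases. They also stressed that having enough equations does not guarantee identifiability. It is therefore unclear how much the links can achieve. They might accommodate only a few more sources than sensors, or a number that grows with every new dataset.

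We show that, for generic parameters, the links achieve almost everything that a count of equations permits. The required number of sensors is given by one formula, up to a constant multiple of the largest source dimension. The constant depends neither on the number of sources nor on the number of datasets. The result needs at least three datasets without noise, and at least four with noise. With enough datasets, the number of identifiable sources is quadratic in the number of sensors, although the data consist of a single covariance matrix.

The proof divides the graph of links into regular subgraphs of bounded degree, and assigns to each subgraph its own share of the sources. The remaining sources still contribute unknowns to every link. We eliminate them by a degeneration that decouples the two ends of a link and wastes almost no equations. This gives finitely many solutions. One further sensor then reduces the question of uniqueness to the invertible case.

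### A. Notations

Superscripts $k,l$ index datasets, and the subscript $i$ indexes sources. The symbols $\top$, $\otimes$ and $\oplus$ denote transpose, Kronecker product and direct sum. The identity matrix is $\mathrm{Id}$. Graphs may have loops, but no multiple edges. We write $l\sim k$ if $\{k,l\}$ is an edge, and a loop contributes *one* to the degree. A 1-factor is a spanning subgraph in which every degree is one.

### B. Outline

Section II states the model, and Section III introduces rigidity. Section IV reviews earlier work. The main results are in Section V. They are interpreted in Section VI and illustrated in Section VII. Section VIII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Underdetermined JISA

We observe $K$ datasets with $I$ sensors each,

$$x^k=\sum_{i=1}^R A_i^k\,\mathbf s_i^k+\eta^k,\qquad A_i^k\in\mathbb R^{I\times m_i}. \tag{1}$$

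The dimensions $m_i$ are known. Put

$$m=\max_i m_i,\qquad M=\sum_i m_i,\qquad Q=\sum_i m_i^2 .$$

We assume $I\ge m$, but the mixing matrix $A^k=[A_1^k|\cdots|A_R^k]$ may have many more columns than rows. The statistical assumptions are as follows.

(A1) The sources $\mathbf s_i=(\mathbf s_i^1,\dots,\mathbf s_i^K)$ are independent, centered and Gaussian, with i.i.d. samples. Their covariances are positive definite, with blocks $S_i^{kl}$.

(A2) In the *noise-free model*, $\eta^k=0$. In the *noisy model*, the $\eta^k$ are centered and Gaussian with i.i.d. samples, independent of each other and of the sources. Their covariances are arbitrary unknown positive definite matrices.

### B. The Link Graph and Identifiability

The *link graph* is the complete graph on the datasets. In the noise-free model, it also has a loop at every vertex. Its degree is

$$\kappa=K\ \text{(noise-free)},\qquad \kappa=K-1\ \text{(noisy)}.$$

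The covariances of the observations satisfy the coupled block decomposition

$$X^{kl}=\sum_{i=1}^R A_i^kS_i^{kl}A_i^{l\top},\qquad l\sim k. \tag{2}$$

**Definition II.1.** The model is *identifiable* at a parameter value if the distribution of the observations determines all subspaces $\operatorname{span}(A_i^k)$ and all terms $A_i^kS_i^{kl}A_i^{l\top}$ with $k\ne l$, up to one relabeling of the sources. It is *finitely identifiable* if finitely many possibilities remain. A property holds *generically* if it holds outside a set of parameters of Lebesgue measure zero.

Only the true parameter is assumed generic. Competing parameters are arbitrary. The definition omits the terms with $k=l$, because noise can absorb changes in them. As usual for underdetermined mixtures, we identify the model rather than the realizations of the sources.

## III. Rigidity

Since (2) is polynomial, we may allow complex parameters and ignore positivity when computing ranks. Each summand is invariant under the *gauge* transformations

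$$A_i^k\mapsto A_i^kZ_i^k,\qquad S_i^{kl}\mapsto (Z_i^k)^{-1}S_i^{kl}(Z_i^l)^{-\top}.$$

Perturbations $\dot A_i^k$ and $Y_i^{kl}=Y_i^{lk\top}$ preserve (2) to first order when

$$\sum_i\Big(\dot A_i^kS_i^{kl}A_i^{l\top}+A_i^kS_i^{kl}\dot A_i^{l\top}+A_i^kY_i^{kl}A_i^{l\top}\Big)=0,\qquad l\sim k. \tag{3}$$

The gauge gives the *trivial* solutions

$$\dot A_i^k=A_i^kZ_i^k,\qquad Y_i^{kl}=-Z_i^kS_i^{kl}-S_i^{kl}Z_i^{l\top}. \tag{4}$$

**Definition III.1.** The model is *rigid with $I$ sensors* if (3) has only trivial solutions at some complex point where every $A_i^k$ has full column rank.

We use one principle throughout. A matrix that depends polynomially on parameters has its largest rank on a nonempty Zariski-open set, and finitely many such sets intersect. Rigidity at one point thus implies rigidity at generic points. Moreover, different rank conditions on the same parameters may be checked at different special values.

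The following proposition turns this first-order property into global uniqueness.

**Proposition III.2.** *Let $\kappa\ge3$, and suppose that the model is rigid with $I>m$ sensors. Then it is generically finitely identifiable with $I$ sensors, and generically identifiable with $I+1$ sensors. Both conclusions use only the matrices in (2).*

The proof is in Appendix D.

## IV. Previous Related Identifiability Results

For invertible mixing matrices, the identifiability of IVA was characterized in [4], [5], and that of Gaussian JISA in [1]. When the sources are irreducible and all $S_i^{kl}$ are nonsingular, the only obstruction in [1] is a pair of sources related by coupled congruence. The proof uses a coupled version of Schur's lemma [6].

The closest work on the underdetermined case is [7]. It rewrites the scalar model as a coupled tensor decomposition and uses this form to discuss uniqueness. The uniqueness results of [8] use several cross-covariance matrices for each pair of datasets. For a single dataset, underdetermined identification relies on several covariance matrices [9] or on non-Gaussianity [10]. None of these resources is available under (A1). We know of no published result that gives even the order of growth of the number of identifiable sources in our model.

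Theorems stating that a parameter count is essentially sufficient include the Alexander–Hirschowitz theorem for symmetric tensors [11], and generic identifiability below the Ledermann bound in factor analysis [12]. Our result is of this kind. The general bound of [13] does not give it. That bound is stated for irreducible representations, and it loses as many terms as one term has parameters, which here is more than all of them.

We borrow two general ideas. Specializing points to coordinate subspaces is standard in the study of secant varieties, as in [14]. Passing from finitely many solutions to one by a small surplus appears in [15] for secant varieties and in [16] for matrix completion. The versions that we need are proved below.

## V. Main Result: The Required Number of Sensors

Define

$$I_\star=\frac M\kappa+\sqrt{\frac{M^2}{\kappa^2}+Q}\,. \tag{5}$$

**Theorem V.1.** *Consider either model, with $\kappa\ge3$ and arbitrary source dimensions.*

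*(a) If $I\ge I_\star+19m$, the model is generically identifiable. In the noisy model, $I\ge I_\star+9m$ suffices.*

*(b) If $I<I_\star-2m$, then generically the model is not even finitely identifiable.*

For an infinite family of scalar models, the threshold can be located exactly.

**Theorem V.2.** *Consider the noisy model with all $m_i=1$. Let $K\ge7$ be odd, and let $K-1$ divide $R$. The model is generically finitely identifiable if and only if*

$$R\le\frac{(K-1)I^2}{K+2I-3}. \tag{6}$$

*When (6) holds, the model with $I+1$ sensors is generically identifiable.*

The positive statements are proved in Appendices A–D. We prove the negative ones here.

*Proof of Theorem V.1(b) and of the necessity of (6).* Use the gauge to make the top $m_i\times m_i$ block of every $A_i^k$ the identity, and hold the $S_i^{kk}$ fixed. The subspaces and the cross-dataset terms then have $K(IM-Q)+\binom K2Q$ free coordinates.

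Suppose that these outnumber the distinct scalar equations in (2). By the constant rank theorem, a generic point lies on a positive-dimensional manifold of solutions. Nearby solutions keep the source covariances positive definite. In the noisy model, the noise absorbs the small changes in $X^{kk}$. Generically, finite identifiability therefore requires

$$2IM+(K-3)Q\le\begin{cases}(K-1)I^2&\text{(noisy)},\\ KI^2+I&\text{(noise-free)}.\end{cases} \tag{7}$$

The first line gives (6) when $M=Q=R$.

Both lines imply $2IM+(\kappa-3)Q\le\kappa I^2+I$. Put $c_0=2M/\kappa$. Using $\kappa\ge3$ and $Q\le mM$, we obtain

$$c_0\le I+\tfrac13,\qquad I(I-c_0)\ge Q-\tfrac32mc_0-\tfrac13I .$$

Consequently,

$$(I+2m)(I+2m-c_0)\ge Q+\big(\tfrac m2-\tfrac13\big)I+4m^2-\tfrac76m\ge Q .$$

Since $I_\star$ is the positive root of $x(x-c_0)=Q$, it follows that $I+2m\ge I_\star$. ∎

## VI. Interpretation of Theorems V.1 and V.2

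Suppose that all sources have dimension $m$. Solving (5) for $R$ shows that the largest generically identifiable number of sources is

$$R_{\max}=\Big(1+O\big(\tfrac mI\big)\Big)\frac{\kappa I^2}{m(\kappa m+2I)},\qquad\kappa\ge3, \tag{8}$$

with an absolute implied constant. While $\kappa m\ll I$, each new dataset supports about $I/(2m)$ more sources in *every* dataset. When $\kappa m\gg I$, the number saturates near $(I/m)^2$.

The two models differ only through $\kappa$. To the accuracy of Theorem V.1, noise of completely unknown covariance therefore costs one dataset. In particular, noise does create non-identifiable cases. For fixed $K\ge4$ and $m$, and large $I$, any fixed ratio $M/I$ strictly between $(K-1)/2$ and $K/2$ is generically identifiable without noise and non-identifiable with it.

The source dimensions enter (5) only through $M$ and $Q$. For a fixed total dimension $M$, larger blocks increase $I_\star$, because they add unknowns to every link.

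## VII. Illustration

**Example VII.1.** Take $R=2000$ scalar sources in $K=101$ noisy datasets. Then $I_\star\approx68.99$. By Theorem V.1, 78 sensors per dataset generically suffice, whereas 66 do not. Theorem V.2 also applies, and shows that 69 sensors give finitely many solutions and 70 give one.

**Example VII.2.** For $K=9$, $R=16$ and $I=6$, equality holds in (6). Six sensors are thus the exact minimum for generic finite identifiability in noise, and seven give uniqueness.

**Example VII.3.** The count (7) is not always sufficient. Let $I=2$, $R=3$ and $m=1$. Any two triples of distinct directions in the plane are linearly equivalent, so we may take all $A^k$ equal. Every matrix in (2) is then symmetric. It can be rewritten using any three nearby directions, since their squares span the symmetric $2\times2$ matrices. The model is non-identifiable for every $K$, although (7) holds for $K\ge7$.

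**Example VII.4.** The assumption $\kappa\ge3$ cannot be dropped. Take three noisy datasets and $R\ge2$ generic scalar sources. Rescale source $i$ so that its three cross-covariances equal a common sign $\epsilon_i$. Then (2) is unchanged by $A^k\mapsto A^kO$ whenever $O\operatorname{diag}(\epsilon)O^\top=\operatorname{diag}(\epsilon)$. No number of sensors removes this continuum.

## VIII. Conclusion

For $\kappa\ge3$, we determined the number of sensors needed for generic identifiability of Gaussian JISA, up to an additive term proportional to the largest source dimension. We did not find the exact threshold outside the family of Theorem V.2, and the constants in Theorem V.1 have not been optimized. The results concern exact covariances. Whether the same range can be reached by efficient and numerically stable algorithms remains open.

## Appendix A: Linear Systems on Regular Graphs

A graph $\Gamma$ on the $K$ datasets is a *bundle* if it is an edge-disjoint union of one of the following types:

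- $d\ge3$ 1-factors;
- for odd $K$, two or three Hamilton cycles;
- for odd $K$, all the loops and one or two Hamilton cycles.

A bundle is regular, of some degree $d\ge3$. Let $F=[f_1|\cdots|f_d]$ be a $2\times d$ matrix. Attach to each edge two diagonal matrices, $D^{kl}=D^{lk}=\operatorname{diag}(s_1^{kl},\dots,s_d^{kl})$ and $D'^{kl}=D'^{lk}$. The lemmas below hold for generic values of these data. Equations indexed by $l\sim k$ are imposed for both orders of each edge.

**Lemma A.1.** *Fix $k$, and choose any $r\le d$ rows from the matrices $FD^{kl}$, $l\sim k$. Every $r\times r$ minor of these rows is nonzero.*

*Proof.* Distribute the $r$ columns of the minor among the neighbors, giving each as many columns as it has chosen rows. Let $D^{kl}$ indicate the columns given to $l$. Up to sign, the minor becomes a product of entries and $2\times2$ minors of $F$. ∎

**Lemma A.2.** *The system*

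$$x^kD^{kl}F^\top+FD'^{kl}x'^{l\top}=0,\qquad l\sim k, \tag{9}$$

*in $2\times d$ matrices $x^k,x'^k$ has only the zero solution.*

*Proof.* Every bundle falls under one of three cases.

*Case 1: $\Gamma$ splits into two regular subgraphs of degree $d/2$.* Put $D'=0$ on the first and $D=0$ on the second. Lemma A.1 gives $x^k=x'^k=0$.

*Case 2: $d$ is odd.* Split $\Gamma$ into regular subgraphs $\Gamma_1,\Gamma_2,\Gamma_3$ of degrees $(d-1)/2$, $(d-3)/2$ and $2$. Put $D'=0$ on $\Gamma_1$ and $D=0$ on $\Gamma_2$. By Lemma A.1, the equations on $\Gamma_1$ give $x^k=\xi^kn^{k\top}$. Here $\xi^k\in\mathbb C^2$ is unknown, and $n^k$ is a vector of cofactors with no zero entry.

Fix $l$, and let $k$ run over its neighbors in $\Gamma_2\cup\Gamma_3$. The matrices $FD'^{kl}$ have $d+1$ rows in total. They satisfy a relation $\sum_k\nu_k^\top FD'^{kl}=0$ with every $\nu_k\ne0$. Applying this relation to (9) gives

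$$\sum_{k\sim l\text{ in }\Gamma_3}(\nu_k^\top\xi^k)\,FD^{kl}n^k=0 .$$

The two vectors $FD^{kl}n^k$ can be prescribed arbitrarily by choosing the two matrices $D^{kl}$. Generically, therefore, $\nu_k^\top\xi^k=0$ for both neighbors.

Let $v^{kl}$ be the cofactor vector annihilated by the $d-1$ rows that do not come from $k$. It has no zero entry. The vector $w^{kl}=FD'^{kl}v^{kl}$ is also annihilated by $\nu_k^\top$, so $\xi^k$ is parallel to $w^{kl}$.

Now fix $k$, and label its neighbors in $\Gamma_3$ as $l_1,l_2$, with $l_2\ne k$. The vector $w^{kl_2}$ is generically nonzero. The matrix $D'^{kl_1}$ occurs neither in $w^{kl_2}$ nor in $v^{kl_1}$, so it can be chosen to make $w^{kl_1}$ independent of $w^{kl_2}$. Hence $\xi^k=0$ generically. Lemma A.1 then gives $x'^l=0$.

*Case 3: $\Gamma$ consists of three Hamilton cycles.* Take $F=\mathrm{Id}_2\otimes[1\ 1\ 1]$ and $D^{kl}=\mathrm{Id}_2\otimes\operatorname{diag}(\sigma^{kl})$, and similarly for $D'$. Then (9) consists of four copies of

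$$\sigma^{kl\top}y^k+\sigma'^{kl\top}y'^l=0,\qquad y^k,y'^k\in\mathbb C^3 .$$

Put $\sigma'=0$ on the first cycle and $\sigma=0$ on the second. This gives $y^k=\xi^kn^k$ and $y'^k=\xi'^kn'^k$, with scalar unknowns $\xi^k,\xi'^k$.

Orient the third cycle, and let $l$ follow $k$. The vectors $n^k$ and $n^l$ depend on disjoint sets of variables, so they are generically independent. Choose $\sigma^{kl}$ with $\sigma^{kl\top}n^k=1$ and $\sigma^{kl\top}n^l=0$, and choose $\sigma'^{kl}$ likewise. Equations $(k,l)$ and $(l,k)$ now read $\xi^k=0$ and $\xi'^k=0$. ∎

**Lemma A.3.** *For each $p\in\{1,\dots,d\}$, the system*

$$\sum_{j\ne p}s_j^{kl}z_j^k+s_p^{kl}\beta^l=0,\qquad l\sim k,$$

*in the scalars $z_j^k,\beta^k$ has only the zero solution.*

*Proof.* Let $\nu_{kl}$, $l\sim k$, be the signed maximal minors of the $d\times(d-1)$ matrix $[s_j^{kl}]_{l\sim k,\,j\ne p}$. They are nonzero. Eliminating $z^k$ gives $\sum_l\nu_{kl}s_p^{kl}\beta^l=0$. It suffices to show that this $K\times K$ system is nonsingular.

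If $\Gamma$ has a 1-factor, let $s_p$ be its indicator. The matrix then has one nonzero entry in each row and column.

Otherwise, let $s_p$ indicate a Hamilton cycle, which has odd length. Numbering the vertices along it, the determinant is $\prod_k\nu_{k,k+1}+\prod_k\nu_{k+1,k}$. Each $\nu_{kl}$ is a determinant of distinct variables, and is thus irreducible. It involves exactly the edges at $k$ other than $\{k,l\}$. Since $d\ge3$, these edges determine the ordered pair $(k,l)$. By unique factorization, the two products cannot cancel. ∎

## Appendix B: The Sources Carried by One Bundle

Let $\Gamma$ be a spanning subgraph of the link graph, and let $\mathcal C$ be a set of sources, called *active*. Consider (3) on the edges of $\Gamma$, with

$$S_i^{kl}=s_i^{kl}\,\mathrm{Id}\quad(i\in\mathcal C),\qquad S_i^{kl}=0\quad(i\notin\mathcal C).$$

The unknowns are $\dot A_i^k$ for active $i$, and $Y_i^{kl}$ for *all* $i$. We say that $\Gamma$ *carries* $\mathcal C$ if this system has only trivial solutions for generic $A$ and $s$.

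**Lemma B.1.** *Suppose that the edges of the link graph are partitioned into spanning subgraphs $\Gamma_g$, and the sources into sets $\mathcal C_g$. If each $\Gamma_g$ carries $\mathcal C_g$, the model is rigid.*

*Proof.* Take $A$ generic, and on the edges of $\Gamma_g$ let only $\mathcal C_g$ be active. Then (3) is the direct sum of the systems just defined. ∎

Write $\bar m=m-1$.

**Proposition B.2.** *Let $\Gamma$ be a bundle of degree $d$. Divide $\mathcal C$ into cells of at most $d$ sources, and let $\mu_t$ be the largest dimension in cell $t$. Let $h\ge\sum_t\mu_t$ and $b\ge0$ be integers, with $I\ge2h+dm+b$. Then $\Gamma$ carries $\mathcal C$ in each of the following cases:*

*(i) all sources are active;*

*(ii) $\Gamma$ has no loops, $b,h\ge m$, and $Q\le(b-\bar m)(b+2h-3\bar m)$;*

*(iii) $b,h\ge m$ and $Q\le(b-\bar m)(h-2m)$.*

*Proof.* Increasing $b$, we may assume $I=2h+dm+b$.

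*Step 1: Padding.* The conclusion is preserved when an active source is deleted. It is also preserved when the last column of an active source is deleted. To see this, extend a solution of the smaller system by zeros. The extension solves the larger system, so it has the form (4). The last column of each $Z_i^k$ is zero, because that of $\dot A_i^k$ is. The last row of $Y_i^{kl}=-s_i^{kl}(Z_i^k+Z_i^{l\top})$ is zero, so the last row of $Z_i^k$ is zero too. The original solution is therefore trivial.

We may thus assume that cell $t$ has exactly $d$ sources, all of dimension $\mu_t\le m$, and that $\sum_t\mu_t=h$. The number $Q$ keeps its original value.

*Step 2: Placing the inactive sources.* Reserve $b$ sensors, called *storage rows*. We assign each inactive source $i$ to one of three classes $+,-,0$, and to a set of $m_i$ storage rows. The *load* of a row in a class is the sum of the $m_i$ over the sources of that class that use it. We require the three loads of each row to be at most

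$$h,\ h,\ b\quad\text{in case (ii)},\qquad \lfloor h/2\rfloor,\ \lfloor h/2\rfloor,\ 0\quad\text{in case (iii)}.$$

Place the sources one at a time. If one does not fit, then in every class at least $b-\bar m$ rows have a load within $\bar m$ of the limit. By hypothesis, the total load is then at least $Q$. But it equals $\sum m_i^2$ over the sources already placed, which is less than $Q$. Hence all sources fit.

*Step 3: Specialization.* Split the sensor space as $V_0\oplus V_1\oplus V_2$, where

$$V_0=\bigoplus_tV_{0,t},\qquad V_{0,t}=\mathbb C^2\otimes\mathbb C^{\mu_t},\qquad V_1=\mathbb C^{dm},$$

and $V_2$ consists of the storage rows.

In every dataset, the $d\mu_t$ mixing columns of cell $t$ have the component $F_t=F\otimes\mathrm{Id}_{\mu_t}$ in $V_{0,t}$. They have the identity in the first $d\mu_t$ rows of $V_1$, and are zero elsewhere. The covariance blocks of the cell are $D_t^{kl}\otimes\mathrm{Id}_{\mu_t}$, with $D_t^{kl}$ diagonal.

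A source of class $\pm$ has a generic component $N_i^k$ in $V_0$ and is zero in $V_1$. Its component in $V_2$ is the coordinate inclusion $J_i$ of its storage rows. A source of class $0$ is generic in $V_2$ and zero elsewhere.

We show that a generic member of this family admits only trivial solutions.

*Step 4: The storage rows.* Let $x_p^k\in\mathbb C^{dh}$ be storage row $p$ of the active part of $\dot A^k$. Let $y_{i,p}^{kl}$ be the row of $Y_i^{kl}$ that $J_i$ sends to row $p$. We write both as columns. The $(V_2,V_0)$ block of (3) is

$$\Big(\bigoplus_tFD_t^{kl}\otimes\mathrm{Id}_{\mu_t}\Big)x_p^k+\sum_{i\text{ of class }\pm\text{ using }p}N_i^l\,y_{i,p}^{kl}=0 . \tag{10}$$

Equations $(k,l)$ and $(l,k)$ share the unknowns $Y_i^{kl}$. To decouple them, give class $\pm$ the weight function $w(k)=\pm k$, and substitute

$$N_i^k\mapsto\tau^{w(k)}N_i^k,\qquad Y_i^{kl}\mapsto\tau^{-\max\{w(k),w(l)\}}Y_i^{kl}.$$

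As $\tau\to\infty$, source $i$ remains in equation $(k,l)$ exactly when $w(l)\ge w(k)$. It suffices to prove that the limiting system has only the zero solution.

Fix $k$ and $p$. For $l\ne k$, only one class remains. Equation (10) then says that its first term lies in a generic subspace $W_l\subset V_0$, whose dimension is the load of row $p$ in that class. Different neighbors $l$ involve different variables $N_i^l$, so we may choose the $W_l$ independently. Regard $V_0$ as $h$ planes. Accordingly, $x_p^k$ splits into $h$ vectors in $\mathbb C^d$, each mapped to its plane by a matrix $FD_t^{kl}$.

- In case (i), all $W_l$ are zero. In case (ii), take each $W_l$ inside the span of the second coordinates of the planes. In both cases, the first coordinates give $d$ homogeneous equations for each plane.
- In case (iii), there are at least $d-1\ge2$ neighbors $l\ne k$. For one of them, take $W_l$ inside the second coordinates of the first $\lfloor h/2\rfloor$ planes. For the others, use the last $\lfloor h/2\rfloor$ planes. Each plane receives two homogeneous equations from one neighbor, and one from each of $d-2$ others.

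These $d$ equations are independent by Lemma A.1. Thus $x_p^k=0$.

Every unknown of class $\pm$ remains in equation $(k,l)$ or in equation $(l,k)$. Each equation contains at most $2h$ generic columns from the $N_i^l$, and these are independent. Hence $Y_i^{kl}=0$ for these classes.

The $(V_2,V_2)$ block now involves only class $0$, which is used only when there are no loops. On a given edge, specialize $A_i^k$ to $J_i$ and leave $A_i^l$ generic. Each row of the block is a relation among at most $b$ generic vectors of $V_2$. Hence $Y_i^{kl}=0$ for class $0$ as well.

*Step 5: Different cells.* For $t\ne t'$, let $U_{t't}^k$ be the $V_{0,t'}$ component of the perturbation of cell $t$. The $(V_{0,t'},V_{0,t})$ block of (3) is

$$U_{t't}^k\,(D_t^{kl}F^\top\otimes\mathrm{Id})+(FD_{t'}^{kl}\otimes\mathrm{Id})\,U_{tt'}^{l\top}=0 .$$

This consists of $\mu_t\mu_{t'}$ copies of (9). By Lemma A.2, all these components vanish.

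*Step 6: One cell.* Fix $t$. Write $\Sigma^{kl}=D_t^{kl}\otimes\mathrm{Id}$, and let $Y^{kl}$ be the direct sum of the unknowns $Y_i^{kl}$ of the cell. By Lemma A.1,

$$B\,\Sigma^{kl}F_t^\top=0\ \text{ for all }l\sim k\quad\Longrightarrow\quad B=0. \tag{11}$$

Let $\dot F^k$ be the perturbation of the cell in $V_{0,t}$, and $E^k$ its perturbation in the first $d\mu_t$ rows of $V_1$. Its perturbation in the other rows of $V_1$ vanishes, by the $(V_1,V_{0,t})$ block and (11). The rest of that block and the $(V_{0,t},V_{0,t})$ block read

$$E^k\Sigma^{kl}F_t^\top+\Sigma^{kl}\dot F^{l\top}+Y^{kl}F_t^\top=0, \tag{12}$$

$$\dot F^k\Sigma^{kl}F_t^\top+F_t\Sigma^{kl}\dot F^{l\top}+F_tY^{kl}F_t^\top=0. \tag{13}$$

Subtracting $F_t$ times (12) from (13), and using (11), gives $\dot F^k=F_tE^k$.

Partition $E^k$ into $\mu_t\times\mu_t$ blocks $E_{pj}^k$. Fix $p$, and choose $g\ne0$ with $f_p^\top g=0$. Then $f_j^\top g\ne0$ for $j\ne p$. Multiplying block row $p$ of (12) on the right by $g\otimes\mathrm{Id}$ removes $Y^{kl}$ and gives

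$$\sum_{j\ne p}s_j^{kl}\,(f_j^\top g)\,E_{pj}^k+s_p^{kl}\beta^l=0,$$

where the matrix $\beta^l$ does not depend on $k$. Lemma A.3, applied entrywise, shows that $E_{pj}^k=0$ for $j\ne p$.

Thus $E^k$ is block diagonal, and $\dot A_i^k=A_i^kZ_i^k$ for every source of the cell. After subtracting the corresponding trivial solution, (12) becomes $Y^{kl}F_t^\top=0$. Since $Y^{kl}$ is block diagonal and every $f_p\ne0$, we get $Y^{kl}=0$. ∎

## Appendix C: Proof of the Sufficient Conditions

We use the classical decompositions of the loopless complete graph [17]. It splits into 1-factors when $K$ is even, and into Hamilton cycles when $K$ is odd.

### A. Proof of Theorem V.1(a)

We find an integer $I_1>m$, strictly below the stated bound, such that the model is rigid with any number of sensors at least $I_1$. Proposition III.2, applied to $I-1\ge I_1$, then proves the theorem.

Put $h_0=M/\kappa$ and $b_0=I_\star-2h_0>0$. Then

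$$Q=b_0(b_0+2h_0),\qquad b_0\le\frac{Q}{2h_0}\le\frac{m\kappa}2 . \tag{14}$$

Given a partition of the link graph into bundles, sort the sources by decreasing dimension and deal them in rounds of $\kappa$. In each round, a bundle of degree $d$ receives a cell of $d$ sources. The last round may be incomplete.

Let $\mu_t$ be the largest dimension in round $t$. Every source of round $t-1$ has dimension at least $\mu_t$, so $\sum_t\mu_t\le h_0+m$. We may therefore use

$$h=\lfloor h_0\rfloor+m,\qquad b=\lceil b_0\rceil+\bar m . \tag{15}$$

These values satisfy

$$(b-\bar m)(b+2h-3\bar m)\ge Q,\qquad 2h+b<I_\star+3m .$$

*The noisy model.* For even $K$, group the $K-1\ge3$ 1-factors into bundles of three, four or five. For odd $K$, group the $(K-1)/2\ge2$ Hamilton cycles into bundles of two or three. All degrees are at most six. Proposition B.2(ii) and Lemma B.1 give $I_1=2h+b+6m<I_\star+9m$.

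*The noise-free model, $K\le17$.* The whole link graph is a bundle, with 1-factors $\{\{k,l\}:k+l\equiv j \bmod K\}$. Proposition B.2(i) gives $I_1=2h+Km<I_\star+19m$.

*The noise-free model, $K\ge18$ and $2h_0<7b_0$.* Discard the loops, and apply the argument for the noisy model, which uses only the blocks with $k\ne l$. Replacing $\kappa=K$ by $K-1$ increases $I_\star$ by at most $2h_0/(K-1)$. By (14), this is less than $4m$. Hence $I_\star+13m$ sensors suffice.

*The noise-free model, $K\ge18$ and $2h_0\ge7b_0$.* Partition the link graph into bundles of degree at most five, with all loops in one bundle, of degree $d$. For even $K$, treat the loops as one more 1-factor. For odd $K$, join them to one or two Hamilton cycles and pair the other cycles.

For the bundle with loops, put

$$h'=\lceil h_0-\tfrac32b_0\rceil+2m,\qquad b'=\lceil4b_0\rceil+\bar m .$$

Condition (iii) holds, because $4b_0(h_0-\frac32b_0)\ge b_0(b_0+2h_0)$. This bundle needs at most $2h'+b'+5m<I_\star+12m$ sensors.

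Let it take part in the rounds as long as the sum of the $\mu_t$ stays at most $h'$. If this exhausts the sources, use (15) for the other bundles. Otherwise, continue without it, in rounds of $\kappa-d$. Let $h_1$ and $h_2$ be the sums of the $\mu_t$ in the two phases. Then

$$h_1>h'-m\ge h_0+m-\tfrac32b_0,\qquad M\ge\kappa(h_1-m)+(\kappa-d)h_2 .$$

Using (14), $d\le5$ and $\kappa\ge18$, we obtain

$$h_1+h_2\le h_0+m+\frac d{\kappa-d}\cdot\frac32b_0\le h_0+6.2\,m .$$

The other bundles satisfy (ii) with $h=\lfloor h_0+6.2m\rfloor$ and $b$ as in (15). They need at most $2h+b+5m<I_\star+19m$ sensors. Lemma B.1 completes the proof. ∎

### B. Proof of Theorem V.2

Write $K=2g+1$, with $g\ge3$. We first partition the complete graph into $g$ connected spanning subgraphs, each containing exactly one cycle, of even length.

The Walecki paths $P_j=(j,j+1,j-1,j+2,\dots,j+g)$, $0\le j<g$, partition the complete graph on $\mathbb Z_{2g}$ [17]. The vertices $2i$ and $2i+1$ are at odd distance on $P_j$ only if $j\equiv2i\pmod g$. Each such pair thus excludes one path, and no path is excluded by all $g\ge3$ pairs. By Hall's theorem, we can match the pairs to the paths so that all distances are even. Join the remaining vertex to the pair matched to each path.

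Give each subgraph $c=R/g$ sources. The number $c$ is even, and (6) is equivalent to

$$R-c\le b(b+c),\qquad b=I-c .$$

In particular, $b\ge1$. Fix one subgraph. Use $V_0=\mathbb C^c$, no $V_1$, and $b$ storage rows. Let the active mixing columns be the standard basis of $V_0$. The $R-c$ inactive sources fit into the three classes with load limits $c/2$, $c/2$ and $b$. Specialize them as in Step 3 of Appendix B.

Repeat Step 4 with different weights. The first term of (10) is now $D^{kl}x_p^k$, with $D^{kl}$ diagonal and invertible. On the cycle, take the two weight functions injective and opposite. Off the cycle, let both increase strictly along the edges leading away from it.

If $k$ is off the cycle and $l$ is its neighbor toward the cycle, no class remains in equation $(k,l)$, so $x_p^k=0$. If $k$ is on the cycle, its two cycle edges confine $x_p^k$ to two independent generic subspaces of dimension at most $c/2$. Again $x_p^k=0$. As before, all inactive $Y_i^{kl}$ vanish.

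Let $E^k$ be the remaining $c\times c$ perturbation. For $p\ne j$, equation (3) gives

$$s_j^{kl}E_{pj}^k+s_p^{kl}E_{jp}^l=0,\qquad l\sim k .$$

Going around the even cycle multiplies $E_{pj}^k$ by an alternating product of the ratios $s_j^{kl}/s_p^{kl}$, which is generically different from one. The off-diagonal entries therefore vanish on the cycle, and then everywhere by connectivity. The diagonal equations show that the solution is trivial. Lemma B.1 and Proposition III.2 complete the proof. ∎

## Appendix D: From Rigidity to Uniqueness

Write $S^{kl}=\bigoplus_iS_i^{kl}$, and let $\Pi_i$ be the coordinate projector onto block $i$. We need a generic counterpart of the coupled Schur lemma of [1], [6].

**Lemma D.1.** *Let $\kappa\ge3$, and let $S$ be generic. Suppose that $S^{kl}=G_k^\top S'^{kl}G_l$ on all links, where the $G_k$ are invertible and $S'$ is block diagonal with the same block sizes. Then there is a permutation $\pi$ such that $G_k^{-1}\Pi_iG_k=\Pi_{\pi(i)}$ for all $i,k$.*

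*Proof.* Consider the linear system $P_k^\top S^{kl}=S^{kl}P_l$, $l\sim k$. It always has the solutions $P_k=\sum_i\lambda_i\Pi_i$. We exhibit a value of $S$ for which it has no others.

Put $S^{kl}=\mathrm{Id}$ on $\{2,3\}$ and on all edges $\{1,k\}$, $k\ne1$. This forces all $P_k$ to equal one symmetric matrix $P$. At least two links remain: two loops in the noise-free model, or $\{2,4\}$ and $\{3,4\}$ in the noisy model. On one, put a diagonal matrix with distinct entries. On the other, put the block diagonal matrix whose blocks are filled with ones. Commuting with both makes $P$ scalar on each block. The same conclusion therefore holds for generic $S$.

For each $i$, the matrices $P_k=G_k^{-1}\Pi_iG_k$ solve the system. Being idempotent, they equal a sum of some of the $\Pi_j$, the same for all $k$. These $R$ sums are nonzero and add up to the identity. Each is thus a single $\Pi_j$. ∎

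*Proof of Proposition III.2.* Almost every real parameter has coordinates that are algebraically independent over $\mathbb Q$. Fix such a parameter $\theta$ for $I$ sensors. Let $X$ denote the data (2), and let $\theta'$ be any parameter with the same data.

Let $N$ be the number of parameters in (2), minus the dimension $KQ$ of the gauge group. By rigidity, the image of (2) has dimension $N$, and $X$ has transcendence degree $N$ over $\mathbb Q$.

Consider the hypersurface on which the top $m_i\times m_i$ block of a given $A_i^k$ is singular. It is gauge invariant. Since $I>m$, the gauge acts freely on a dense subset of it. Its image therefore has dimension at most $N-1$, and cannot contain $X$.

We may thus normalize all top blocks of $\theta$ and $\theta'$ to the identity. Each now has $N$ coordinates, and these determine $X$ polynomially. It follows that both are generic, and that both are algebraic over $\mathbb Q(X)$. The differential of the normalized map is then injective at every solution. All solutions are isolated, so there are finitely many. This proves the first assertion.

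Now add one sensor to each dataset. Let $u_k^\top$ be the new row of $A^k$, and let $u_k'^\top$ be the new row of a competing solution. The preceding argument applies to the first $I$ rows, which we continue to denote by $A^k$ and $A'^k$. Both $\theta$ and $\theta'$ have entries in the algebraic closure $\mathbb F$ of $\mathbb Q(\theta)$. The entries of the $u_k$ are algebraically independent over $\mathbb F$.

Let $T_k$ stack the matrices $A^lS^{lk}$, $l\sim k$, and define $T_k'$ likewise. Both are injective. Indeed, a kernel vector placed in row $I$ of $\dot A^k$ would give a nonzero normalized solution of (3).

The covariances between new and old sensors give $T_ku_k=T_k'u_k'$. Applying a left inverse of $T_k'$ shows that $u_k'=G_ku_k$, for a matrix $G_k$ over $\mathbb F$. Algebraic independence then gives $T_k=T_k'G_k$, so $G_k$ is invertible.

The covariances among new sensors give

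$$u_k^\top S^{kl}u_l=u_k^\top G_k^\top S'^{kl}G_l\,u_l .$$

By algebraic independence, and by symmetry when $k=l$, we obtain $S^{kl}=G_k^\top S'^{kl}G_l$ on every link. Since $S^{lk}$ is invertible, this identity and $T_k=T_k'G_k$ give $A'^l=A^lG_l^\top$. The same relation holds for the new rows.

By Lemma D.1, the $G_k$ consist of one common permutation of the sources and a gauge transformation. The subspaces and the terms in (2) therefore agree up to this permutation. ∎
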